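# Minimax covariance estimation with noisy and adversarially corrupted high-frequency financial data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the integrated covariance matrix of $p$ assets from $n$ asynchronous noisy prices per asset, of which $m$ may be replaced by an adversary who sees the whole sample. Drift and volatility are bounded, and the sampling mesh is $O(1/n)$. The microstructure noise is independent over time and of the prices. It is centred, has bounded fourth moments, and need not be identically distributed. If the volatility also satisfies a mean-square regularity condition, we show that the minimax entrywise error at confidence $1-\delta\ge7/8$ has the exact order
$$\min\big\{1,\ D^{1/2}n^{-1/4}+D^{5/18}(m/n)^{5/12}\big\},\qquad D=\log(p/\delta).$$
Thus, for fixed $p$ and $\delta$, the rate $n^{-1/4}$ survives $O(n^{2/5})$ outliers and no more. Without the regularity condition, our upper bound loses a logarithmic factor of power $1/6$ in the second term. The results extend to $q\ge4$ moments, with contamination exponent $(q^2-1)/(2q^2+q)$, and to jumps whose $r$th powers have a bounded sum for some $r<1$.

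**Keywords:** Heavy tails; Huber loss; adversarial contamination; concentration inequality; minimax rate

## 1. Introduction

Integrated volatilities and covariances are basic inputs to risk management, and their estimation from high-frequency data is limited by microstructure noise. The two-scale estimator of Zhang, Mykland, and Aït-Sahalia (2005) converges at rate $n^{-1/6}$. The multi-scale estimator of Zhang (2006) and the pre-averaging estimator of Jacod et al. (2009) reach $n^{-1/4}$, which is optimal (Gloter and Jacod 2001).

For many assets one needs exponential deviation bounds, even when the noise has heavy tails. Building on Huber (1964) and Catoni (2012), Fan and Kim (2018) obtained sub-Gaussian concentration at rate $n^{-1/4}$ under four moments. Wang and Bai (2022, Theorems 5.1 and 5.2) state bounds of this type for Huberized multi-scale estimators, with a failure probability of order $n^{1/4}\delta$. Shin, Kim, and Fan (2021) allow fewer moments and Poisson jumps, and prove optimality among estimators based on pre-averaged variables. These bounds all assume that every recorded price follows the model.

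Tick data also contain misprints and delayed reports. Christensen, Oomen, and Podolskij (2014) allow finitely many outliers that are independent of prices and noise. Eguchi and Masuda (2025) allow finitely many spikes in a parametric diffusion without microstructure noise. Mykland and Zhang (2016) and Donker van Heel and Shephard (2026) pre-average with M-estimators. Chen et al. (2021) study state estimation when an adversary controls randomly chosen observation times. For i.i.d. samples, the cost of adversarially replacing a fraction $\varepsilon$ of the data is known. Under $q$ moments it is $\varepsilon^{1-1/q}$ for a mean (see Lugosi and Mendelson 2021) and $\varepsilon^{1-2/q}$ for a covariance (Abdalla and Zhivotovskiy 2022; Oliveira and Rico 2022). To our knowledge, the corresponding cost for noisy high-frequency data has not been determined.

We determine it in the noise model of Wang and Bai, where the errors are independent but their laws may change over time. For bounded volatility, sampling mesh $O(1/n)$ and $q\ge4$ moments, we prove three results.

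1. A two-threshold estimator satisfies a finite-sample deviation bound with asynchronous data, finite-variation jumps and $m$ adversarial outliers per asset (Theorem 3.1). For $m=0$ and no jumps, it gives the known order $\sqrt{\log(p/\delta)}\,n^{-1/4}$ with failure probability $\delta$.
2. Under a mean-square regularity condition on volatility, a multi-threshold estimator removes a logarithmic factor from that bound (Theorem 4.1).
3. No estimator improves on the latter bound by more than a constant, jointly in $n,m,p$ and $\delta\le1/8$ (Theorem 4.2).

For $q=4$ the contamination exponent is $5/12$, which differs from both i.i.d. exponents. The confidence parameter also multiplies the contamination term, which does not happen in the i.i.d. bounds.

Section 2 describes the model. Section 3 constructs the two-threshold estimator. Section 4 improves it and gives the lower bound. The proofs are in the appendices. The paper is theoretical, and we have not optimised constants.

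## 2. Model setup

On a filtered probability space, let the continuous part of the $p$ log-prices be
$$dX_t=\mu_t\,dt+\sigma_t\,dW_t,\qquad t\in[0,1],$$
where $W$ is a standard Brownian motion of any finite dimension and $\mu,\sigma$ are progressively measurable. Write $\sigma^a$ for the $a$th row of $\sigma$ and $\gamma=\sigma\sigma^\top$. The target is $\Gamma=\int_0^1\gamma_t\,dt$, and the loss is $\|\hat\Gamma-\Gamma\|_{\max}=\max_{a,a'}|\hat\Gamma^{aa'}-\Gamma^{aa'}|$.

Let $J_t=\sum_{u\le t}\Delta J_u$ be any pure-jump process of finite variation, and put
$$\mathcal J_r=\max_a\sum_{t\le1}|\Delta J_t^a|^r,\qquad 0<r\le1 .$$

We use the generalized sampling scheme of Aït-Sahalia, Fan, and Xiu (2010), with the mesh condition of Shin, Kim, and Fan (2021). There is a grid $0=t_0<\dots<t_n=1$ with $t_i-t_{i-1}\le K/n$, and for asset $a$ we keep one observation time $t_{a,i}\in(t_{i-1},t_i]$. All these times are deterministic. The recorded prices satisfy
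$$Y_i^a=X^a_{t_{a,i}}+J^a_{t_{a,i}}+\epsilon_i^a\quad\text{for }i\notin O_a,\qquad |O_a|\le m. \tag{1}$$
The sets $O_a\subset\{1,\dots,n\}$ and the values recorded on them are arbitrary. They may depend on all past and future prices and errors.

**Assumption 2.1.** Fix $q\ge4$ and $K\ge1$.

- **A1.** $|\mu^a_t|\le1$ and $\gamma_t^{aa}\le1$ for all $a,t$.
- **A2.** The vectors $\epsilon_1,\dots,\epsilon_n$ are independent and are independent of $\mathcal F_1$. They satisfy $\mathbb E\epsilon_i^a=0$ and $\mathbb E|\epsilon_i^a|^q\le1$.

The following condition is used only in Section 4.

- **A3.** $\mathbb E\big[\,|\sigma^a_{t+u}-\mathbb E(\sigma^a_{t+u}\mid\mathcal F_t)|^2\bigm|\mathcal F_t\big]\le Ku$ for all $a$ and $0\le t\le t+u\le1$.

**Remark 2.1.** Other known bounds in A1 and A2 reduce to these by rescaling the data. The coordinates of $\epsilon_i$ may be dependent. A3 holds if $\sigma$ is $\mathcal F_0$-measurable, however irregular its paths. It also holds if $\mathbb E(|\sigma^a_{t+u}-\sigma^a_t|^2\mid\mathcal F_t)\le Ku$. This covers bounded Itô semimartingale volatility with bounded characteristics, including leverage.

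Throughout, $0<\delta\le1/8$, and
$$D=\log(p/\delta),\qquad \kappa=\sqrt D\,(m/n)^{1-1/q},\qquad \rho_n=\sqrt D\,n^{-1/4}+\kappa^{\frac{q+1}{2q+1}}. \tag{2}$$
The positive constants $c,C$ depend only on $q$ and $K$ and may change from line to line.

## 3. Robust two-threshold realized covariance

### 3.1. Review of pre-averaging

Pre-averaging (Jacod et al. 2009) replaces single returns by weighted sums of returns over a window. We use sine weights, as in the spectral statistics of Reiß (2011), and treat odd and even observations separately.

For an integer $k$, put $B=n/k$. For $b=1,\dots,\lfloor B\rfloor-1$, let $I_b=\{(b-1)k+1,\dots,(b+1)k\}$. For a sequence $x$ and $e\in\{1,2\}$, define
$$\Lambda_b^e(x)=\sqrt B\sum_{i=1}^kw_i\,x_{(b-1)k+2i-2+e},\qquad w_i=\sin\frac{\pi(i-1)}k-\sin\frac{\pi i}k .$$
The weights satisfy
$$\sum_iw_i=0,\qquad |w_i|\le\pi/k,\qquad \sum_i|w_i|\le2 . \tag{3}$$
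For clean data, $B^{-1}\sum_b\Lambda_b^1(y)\Lambda^2_b(y)$ estimates the integrated volatility of the series $y$. No noise variance has to be subtracted, because the two factors contain independent errors.

### 3.2. Robust two-threshold estimator

Let $\psi_u(x)=\max\{-u,\min(x,u)\}$ be Huber's influence function. The estimator is indexed by a target accuracy $\rho\ge\sqrt D\,n^{-1/4}$. If $\rho$ exceeds a small constant $\bar\rho=\bar\rho(q,K)$, fixed in Appendix 1, we set $\hat\Gamma=0$. Otherwise put
$$k=\lceil n\rho^2/D\rceil,\qquad \ell=16\sqrt{K\log(1/\rho)},\qquad \beta(u)=\sqrt B\,u^{1-q},$$
$$s=(\rho\lambda^{q-1})^{1/(q+1)},\qquad \tau=(\sqrt B/s)^{1/(q-1)},\qquad T=\lambda\tau/s, \tag{4}$$
where $\lambda=\ell$ in this section. Note that $\beta(\tau)=s$ and $s\beta(T)=\rho$. For a scalar series $y$, proceed as follows.

*Step 1.* In each window compute the Huber location $\hat c_b$, the smallest root of $\sum_{i\in I_b}\psi_\tau(y_i-c)=0$.

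*Step 2.* Compute the clipped pre-averaged returns and their clipped differences,
$$A_b^e(u)=\Lambda_b^e\big(\psi_u(y-\hat c_b)\big),\qquad R_b^e(u,u')=\psi_{3\beta(u)}\big(A_b^e(u')-A_b^e(u)\big).$$

*Step 3.* Set $\hat\theta(y)=B^{-1}\sum_bQ_b$, where
$$Q_b=\psi_\ell\big(A_b^1(\tau)\big)\,\psi_\ell\big(A_b^2(\tau)\big)-R_b^1(\tau,T)\,R_b^2(\tau,T). \tag{5}$$

The matrix estimator is obtained by polarization:
$$\hat\Gamma^{aa}=\hat\theta(Y^a),\qquad \hat\Gamma^{aa'}=\hat\theta\Big(\frac{Y^a+Y^{a'}}2\Big)-\hat\theta\Big(\frac{Y^a-Y^{a'}}2\Big)\quad(a\ne a'). \tag{6}$$

**Theorem 3.1.** *Assume (1), A1 and A2, and let $r\in(0,1]$. Suppose that*
$$\rho\ge\sqrt D\,n^{-1/4}+\kappa^{\frac{q+1}{2q+1}}\{\log(3+1/\kappa)\}^{\frac{q-1}{4q+2}},$$
*where the second term is zero if $m=0$. Then, with probability at least $1-\delta$,*
$$\|\hat\Gamma-\Gamma\|_{\max}\le C\rho+C\mathcal J_r\Big\{\frac{\rho^2\log(3+1/\rho)}{D}\Big\}^{1-r/2}. \tag{7}$$

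**Remark 3.1.** For $\rho\le1$, the jump term is $O(\mathcal J_r\rho)$ if $r<1$ is fixed. The same holds for $r=1$ if $D\ge\log n$. The clipping at $\ell$ plays the role of the usual jump threshold (Mancini 2009).

**Remark 3.2.** The following calculation motivates (5); it is not used in the proofs. Take $q=4$ and ignore $D$ and logarithms. Clipping skewed errors at $\tau$ biases a pre-averaged return by up to $\beta(\tau)$. The first product in (5) therefore has error of order
$$B^{-1/2}+\beta(\tau)^2+\sqrt B\,\tau m/n,$$
and balancing these terms gives only $(m/n)^{2/5}$.

The second product estimates the squared clipping bias from the observations beyond $\tau$. It replaces $\beta(\tau)^2$ by $\beta(\tau)\{\beta(T)+\sqrt B\,Tm/n\}$. The large threshold $T$ now appears only next to the small factor $\beta(\tau)$, and balancing gives $(m/n)^{5/12}$.

## 4. Improvement of the two-threshold estimator

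### 4.1. Robust multi-threshold estimator

The logarithm in Theorem 3.1 appears because the adversary can select windows with large returns. We remove it by subtracting terms that have nearly zero mean for clean data and that cancel the extra sensitivity in those windows.

Use (4) with $\lambda=1$. Put $L=\lceil\log_4\ell\rceil$, and for $0\le j\le L$ let
$$\tau_j=4^{-j}\tau,\qquad T_j=4^{-jq}T .$$
Fix an odd $C^3$ function $h$ with $h(x)=0$ for $|x|\le1$ and $h(x)=x$ for $|x|\ge2$, and let $h_j(x)=2^jh(2^{-j}x)$.

Compute $\hat c_b$ with threshold $\tau_L$ in Step 1, and keep Step 2. Dropping the index $b$, put
$$U^e=\psi_\ell(A^e(\tau_L)),\qquad S_j^e=R^e(\tau_j,\tau_{j-1}),\qquad R_j^e=R^e(\tau,T_j),\qquad P^e=U^e+\sum_{j=1}^LS_j^e .$$
In Step 3, replace (5) by
$$Q_b=P^1P^2-R_0^1R_0^2-\sum_{j=1}^L\Big\{S_j^1\,h_j(P^2+R_j^2)+S_j^2\,h_j(P^1+R_j^1)\Big\}. \tag{8}$$
Define $\hat\Gamma$ by (6). The estimator of Section 3 is the case $L=0$, $\lambda=\ell$ of this construction.

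**Theorem 4.1.** *Assume (1) and A1–A3, and let $r\in(0,1]$. For every $\rho\ge\rho_n$, the multi-threshold estimator satisfies (7) with probability at least $1-\delta$.*

### 4.2. Optimality

**Theorem 4.2.** *For every $q\ge4$ there are $c,\eta>0$, depending only on $q$, with the following property. Let $n,p\ge1$, $0\le m\le n$ and $0<\delta\le1/8$. For every estimator $\tilde\Gamma$ there is a model (1) satisfying A1–A3 in which*
$$\mathbb P\big\{\|\tilde\Gamma-\Gamma\|_{\max}\ge c\min(1,\rho_n)\big\}>\delta .$$
*The model can be chosen with $t_{a,i}=i/n$, no drift, no jumps, constant diagonal $\gamma$, and every noise variance equal to $\eta$.*

Theorems 4.1 and 4.2, with Remark 3.1, give the following.

**Corollary 4.3.** *Fix $q\ge4$, $K\ge1$ and $r\in(0,1)$. Over all models (1) satisfying A1–A3 and $\mathcal J_r\le1$, the minimax entrywise error at confidence $1-\delta\ge7/8$ is $\min(1,\rho_n)$, up to constants depending only on $q,K,r$. For $q=4$,*
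$$\rho_n=D^{1/2}n^{-1/4}+D^{5/18}(m/n)^{5/12}.$$
*In that case, as long as $D\le\sqrt n$ and $D^{1/2}n^{-1/4}\to0$, the outlier-free rate is attainable if and only if $m=O(D^{8/15}n^{2/5})$.*

**Remark 4.1.** The lower bound uses noise whose skewness changes over time, as A2 and the model of Wang and Bai (2022) permit. We make no optimality claim for identically distributed noise. We do not know whether the logarithm in Theorem 3.1 is necessary when A3 fails.

**Remark 4.2.** If $m$ is unknown and there are no jumps, the method of Lepskii (1990) applies. Replace $\delta$ by $\delta/(1+\lceil\log_2n\rceil)$ throughout, including in $D$ and $\rho_n$. Compute $\hat\Gamma_j$ at accuracy $\rho^{(j)}=2^j\sqrt D\,n^{-1/4}$ for $0\le j\le\lceil\log_2n\rceil$. With $C\ge1$ from (7), select the smallest $j$ such that $\|\hat\Gamma_j-\hat\Gamma_{j'}\|_{\max}\le2C\rho^{(j')}$ for all $j'>j$.

Let $j^*$ be the first index with $\rho^{(j^*)}\ge\min(1,\rho_n)$. Under A1–A3, a union bound shows that with probability at least $1-\delta$, every $j\ge j^*$ has error at most $C\rho^{(j)}$. On this event the selected index is at most $j^*$, so its error is at most $3C\rho^{(j^*)}\le6C\rho_n$.

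## Appendices

We use Freedman's (1975) inequality. If martingale differences satisfy $|d_i|\le c_0$ and their conditional variances sum to at most $v_0$, then
$$\mathbb P\Big(\Big|\sum_i d_i\Big|>x\Big)\le2\exp\Big\{-\frac{x^2}{2v_0+2c_0x/3}\Big\}.$$
For independent summands this is Bernstein's inequality.

### Appendix 1. Proof of Theorems 3.1 and 4.1

We treat both estimators through (8), with $(L,\lambda)=(0,\ell)$ or $(\lceil\log_4\ell\rceil,1)$. If $\rho>\bar\rho$, the claim follows from $\|\Gamma\|_{\max}\le1$. Assume from now on that $\rho\le\bar\rho$.

**Step 1: the tuning parameters.** Since $D>2$ and $n\rho^2/D\ge\sqrt n$,
$$\rho^{-2}\le D/(2\rho^2)\le B\le D/\rho^2,\qquad B\le k. \tag{9}$$
Put $\beta_j=\beta(\tau_j)=4^{j(q-1)}s$. We have $4^L\le4\ell$ and $\ell\tau_L\le\lambda\tau$. Every fixed power of $\ell$ is eventually smaller than every positive power of $1/\rho$. Hence $\bar\rho$ can be chosen so small that
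$$\beta_L\le\tfrac12,\qquad T_L\ge\tau,\qquad \tau_L\ge\ell^2,\qquad 6K+3\le\ell\le B^{1/20},\qquad \ell^2\rho\le1. \tag{10}$$
In particular $\sum_{j=0}^L\beta_j\le1$.

Because $q\ge4$, we have $s\ge\rho^{1/5}\ge B^{-1/10}$. Thus $\tau^{q-1}=\sqrt B/s\le B^{3/5}$ and $\tau\le B^{1/5}$. It follows that
$$\tau^q\le B^{4/5},\qquad T/\sqrt B\le sB^{-1/20},\qquad \ell^2\tau_L^{-q}=\frac{\ell^2\beta_L}{\sqrt B\,\tau_L}\le\rho. \tag{11}$$

Finally, (4) and (9) give
$$\Big(\frac{\sqrt B\,\lambda\tau m}{n\rho}\Big)^{(q-1)/q}\le\kappa\,\lambda^{\frac{q-1}{q+1}}\rho^{-\frac{2q+1}{q+1}}.$$
The right side is at most $1$ under Theorem 4.1. Under Theorem 3.1 we have $\rho\ge\kappa$, so $\lambda^2\le C\log(3+1/\kappa)$ when $m>0$, and the right side is at most $C$. In both cases
$$\sqrt B\,\lambda\tau\,m/n\le C\rho. \tag{12}$$

**Step 2: an uncontaminated version.** Fix one of the $p^2$ series $y=\sum_av_aY^a$ in (6). The vector $v$ has at most two nonzero entries and $\sum_a|v_a|=1$. Let
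$$z_i=\sum_av_aX^a_{t_{a,i}},\qquad \zeta_i=v^\top\epsilon_i,\qquad O=\bigcup_{a:\,v_a\ne0}O_a .$$
Then $\mathbb E|\zeta_i|^q\le1$ and $|O|\le2m$. Define $\bar Q_b$ in the same way as $Q_b$, with $A_b^e(u)$ replaced by
$$\bar A_b^e(u)=\Lambda_b^e(z)+\Lambda_b^e(\psi_u(\zeta)).$$

Let $\mathcal T_b=(t_{(b-1)k},t_{(b+1)k}]$, which has length at most $2K/B$. Let $\mathcal G_b$ be generated by $\mathcal F_{t_{(b-1)k}}$ and $\epsilon_1,\dots,\epsilon_{(b-1)k}$. Write $\mathbb E_b$ and $\mathbb P_b$ for conditioning on $\mathcal G_b$.

Define $G_b(t)=\sin(\pi i/2k)$ on $(t_{(b-1)k+i-1},t_{(b-1)k+i}]$ for $1\le i\le2k$, and $G_b=0$ elsewhere. Put
$$\theta_b=B\int_0^1G_b(t)^2\,v^\top\gamma_tv\,dt\in[0,2K].$$
The sum $\sum_bG_b^2$ is at most one, and it equals one outside a set of length at most $3K/B$. Therefore
$$\Big|B^{-1}\sum_b\theta_b-v^\top\Gamma v\Big|\le3K/B. \tag{13}$$

**Lemma A.1.** *We have $\mathbb E_b\bar Q_b^2\le C$ and $|\mathbb E_b(\bar Q_b-\theta_b)|\le C\rho$.*

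*Proof.* Summation by parts gives
$$Z^e:=\Lambda_b^e(z)=\sqrt B\sum_av_a\int_{\mathcal T_b}G^{a,e}(t)\,dX_t^a .$$
Here $G^{a,e}$ equals $\sin(\pi i/k)$ between the $i$th and $(i+1)$th observation times of asset $a$ in subsample $e$, and is zero outside these intervals. Thus $|G^{a,e}-G_b|\le\pi/k$.

The drift part of $Z^e$ is at most $2K/\sqrt B$ in absolute value. Its martingale part $M^e$ has quadratic variation at most $2K$. By the Itô isometry,
$$\mathbb E_bM^1M^2=\mathbb E_b\theta_b+O(1/k). \tag{14}$$

Write $\bar A^e(u)=Z^e+N^e(u)+\alpha^e(u)$, where $\alpha^e(u)=\Lambda_b^e(\mathbb E\psi_u(\zeta))$. Since $\mathbb E\zeta_i=0$, we have $|\mathbb E\psi_u(\zeta_i)|\le u^{1-q}$, and so $|\alpha^e(u)|\le2\beta(u)$.

For $u\le T$, the variable $N^e(u)$ is a sum of independent centred terms. By (3) and (9)–(11), its variance is at most $2\pi$ and its terms are bounded by $2\pi/\ell$. Bernstein's inequality and the exponential martingale inequality give
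$$\mathbb P(|N^e(u)|>x)\vee\mathbb P_b(|M^e|>x)\le2\exp\{-x^2/(14K)\},\qquad 0\le x\le\ell/3. \tag{15}$$
Taking $x=\ell/3$ shows that $\mathbb P_b(|\bar A^e(\tau_L)|>\ell)\le4\rho^2$. Also $\mathbb E_b\bar A^e(u)^4\le C$ for $\tau_L\le u\le T$.

Next let $\tau_L\le u\le\tau$ and $u\le u'\le T$. The difference $\bar A^e(u')-\bar A^e(u)$ depends only on the noise in subsample $e$, and
$$|\psi_{u'}(x)-\psi_u(x)|\le\min\{T,\ |x|1_{\{|x|>u\}}\}.$$
Its mean is therefore at most $2\beta(u)$ in absolute value. By (11), its variance is at most
$$2\pi u^{2-q}=2\pi\beta(u)^2u^q/B\le2\pi\beta(u)^2B^{-1/5},$$
and its centred summands are bounded by $2\pi\beta(u)B^{-1/20}$. Hence its $L^4$ norm is at most $C\beta(u)$, and its absolute value exceeds $3\beta(u)$ with probability at most $2\exp(-cB^{1/20})$.

There are $4L+2$ such differences in (8). So, outside an event of conditional probability at most $C\rho^2$, none of the outer clippings is active. In that case $\bar Q_b$ equals
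$$Q^\circ=\bar A^1(\tau)\bar A^2(\tau)-\prod_{e=1}^2\{\bar A^e(T)-\bar A^e(\tau)\}-\sum_{j=1}^L\sum_{e=1}^2\{\bar A^e(\tau_{j-1})-\bar A^e(\tau_j)\}\,h_j\big(\bar A^{3-e}(T_j)\big).$$
The fourth-moment bounds, together with $|h_j(x)|\le C|x|$ and $\sum_j\beta_j\le1$, show that $\bar Q_b$ and $Q^\circ$ have bounded conditional second moments. By Cauchy–Schwarz, $\mathbb E_b|\bar Q_b-Q^\circ|\le C\rho$.

The two noise subsamples are independent of each other and of $X$. By (14), the first two terms of $Q^\circ$ together have conditional mean
$$\mathbb E_b\theta_b+\alpha^1(\tau)\alpha^2(\tau)-\prod_e\{\alpha^e(T)-\alpha^e(\tau)\}+O(B^{-1/2})=\mathbb E_b\theta_b+O\big(s\beta(T)+\rho\big).$$
Since $s\beta(T)=\rho$, this proves the lemma when $L=0$.

Now let $L\ge1$, so that A3 is assumed. Obtain $Z^*$ from $M^e$ by replacing $\sigma_t$ with $\mathbb E(\sigma_t\mid\mathcal F_{t_{(b-1)k}})$. Given $\mathcal G_b$, this variable is centred Gaussian with variance at most $2K$, and it is independent of the noise in the window. By A3, $\mathbb E_b|Z^e-Z^*|\le CB^{-1/2}$.

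Write $N=N^e(T_j)$. The sums $N$ and $-N$ have termwise equal first and second moments. The third absolute moments of their terms sum to at most $CB^{3/2}k^{-2}\le CB^{-1/2}$. Replace the terms one at a time and use Taylor's formula with $\|h_j'''\|_\infty\le C$ (Lindeberg's method). This gives
$$|\mathbb E_bh_j(Z^*+N)-\mathbb E_bh_j(Z^*-N)|\le CB^{-1/2}.$$
The two expectations are negatives of each other, because $h_j$ is odd and $Z^*$ is symmetric. Hence $|\mathbb E_bh_j(Z^*+N)|\le CB^{-1/2}$.

Moreover, $|\alpha^e(T_j)|\le2\beta(T_j)\le1$, and $h_j$ is $C$-Lipschitz and vanishes on $[-2^j,2^j]$. By (15) and the Gaussian tail of $Z^*$, adding $\alpha^e(T_j)$ to the argument changes the expectation by at most
$$C\beta(T_j)\,\mathbb P_b(|Z^*+N|>2^{j-1})\le C\beta(T_j)\exp(-c4^j).$$
The two factors of each term in the last sum of $Q^\circ$ are conditionally independent, and $\beta_j\beta(T_j)=4^{j(q^2-1)}\rho$. The conditional mean of that sum is therefore bounded in absolute value by
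$$C\sum_{j=1}^L\Big\{\beta_jB^{-1/2}+4^{j(q^2-1)}\exp(-c4^j)\,\rho\Big\}\le C\rho.\qquad\blacksquare$$

**Step 3: a pathwise comparison.** Let $o_b$ be the fraction of indices in $I_b$ that belong to $O$, and let $f_b$ be the fraction with $|\zeta_i|>\tau_L/2$. Put
$$\nu_b=\sum_a|v_a|\sum_{t\in\mathcal T_b}|\Delta J^a_t|,\qquad H_b=\sqrt B\Big\{\Big|\frac1{2k}\sum_{i\in I_b}\psi_{\tau_L}(\zeta_i)\Big|+\max_{i\in I_b}\big|z_i-v^\top X_{t_{(b-1)k}}\big|\Big\},$$
$$V_b=\min\big\{\ell^2,\ \ell^2f_b+\ell H_bf_b+H_b/\sqrt B\big\}.$$
The variable $V_b$ involves neither the jumps nor the outliers.

**Lemma A.2.** *For every outcome, $|Q_b|,|\bar Q_b|\le C\ell^2$ and*
$$|Q_b-\bar Q_b|\le C\big\{V_b+\min(\ell^2,\ell\sqrt B\,\nu_b)+\sqrt B\,\lambda\tau o_b\big\}. \tag{16}$$
*Moreover, $\mathbb E_bV_b\le C\rho$ and $\mathbb E_bV_b^2\le C$.*

*Proof.* We drop the index $b$. Regard (8) as a function on the box
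$$|U^e|\le\ell,\qquad |S_j^e|\le3\beta_j,\qquad |R_j^e|\le3s .$$
It is bounded there by $C\ell^2$. Since $|h_j'|\le C$ and $|x-h_j(x)|\le C2^j$,
$$\frac{\partial Q}{\partial U^1}=P^2+O(1)=O(\ell),\qquad \frac{\partial Q}{\partial S_j^1}=P^2-h_j(P^2+R_j^2)+O(1)=O(2^j),\qquad \frac{\partial Q}{\partial R_j^1}=O(\beta_j). \tag{17}$$
The same bounds hold for $e=2$.

Put $d=H/\sqrt B+\nu+2\tau_Lo$. Suppose first that $f>1/2$ or $d>\tau_L/6$. Since $\tau_L\ge\ell^2$, one of $\ell^2f$, $H/\sqrt B$, $\nu$ and $\tau_Lo$ is then at least $\ell^2/36$. So (16) follows from $|Q-\bar Q|\le C\ell^2$.

Suppose now that $f\le1/2$ and $d\le\tau_L/6$. By translation invariance we may subtract $v^\top(X+J)_{t_{(b-1)k}}$ from the data. For $i\in I_b\setminus O$ we then have $y_i=x_i+\zeta_i$, where $x_i$ is the resulting increment of the continuous and jump parts. Note that $|x_i|\le d$ for all $i\in I_b$.

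For $0<c\le\tau_L/2$, at least half of the terms $\psi_{\tau_L}(\zeta_i-c)$ equal $\psi_{\tau_L}(\zeta_i)-c$, and none exceeds $\psi_{\tau_L}(\zeta_i)$. Hence
$$\frac1{2k}\sum_{i\in I_b}\psi_{\tau_L}(y_i-c)\le d-c/2 .$$
Monotonicity and the mirror-image inequality give $|\hat c|\le2d$. Thus $|x_i-\hat c|\le3d\le\tau_L/2$.

For $u\ge\tau_L$, consider the remainder $\psi_u(y_i-\hat c)-(x_i-\hat c)-\psi_u(\zeta_i)$. It vanishes if $i\notin O$ and $|\zeta_i|\le\tau_L/2$. Its absolute value is at most $3d$ for the other $i\notin O$, and at most $3u$ for $i\in O$. By (3),
$$|A^e(u)-\bar A^e(u)|\le\sqrt B\{2\nu+6\pi(df+uo)\}\le C\big(Hf+\sqrt B\,\nu+\sqrt B\,uo\big).$$
Clipping is 1-Lipschitz, so (17) yields
$$|Q-\bar Q|\le C\ell\big(Hf+\sqrt B\,\nu\big)+C\sqrt B\,o\Big(\ell\tau_L+\sum_{j=1}^L2^j\tau_{j-1}+\sum_{j=0}^L\beta_jT_j\Big).$$
The last bracket is at most $C\lambda\tau$, because $\ell\tau_L\le\lambda\tau$ and $\beta_jT_j=4^{-j}\lambda\tau$. Combining this with the bound $C\ell^2$ proves (16).

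Doob's inequality, $\beta_L\le1$ and $B\le k$ give $\mathbb E_bH^2\le C$. Each event counted by $f$ has probability at most $(2/\tau_L)^q$, and $\tau_L^q\le k$. Hence $\mathbb Ef^2\le C\tau_L^{-2q}$. By Cauchy–Schwarz and (11),
$$\mathbb E_bV\le C(\ell^2\tau_L^{-q}+B^{-1/2})\le C\rho .$$
Finally, $\mathbb E_bV^2\le\ell^2\,\mathbb E_bV\le C$. ∎

**Step 4: summation.** The variables $\bar Q_b-\theta_b$ and $V_b$ are $\mathcal G_{b+2}$-measurable and bounded by $C\ell^2$. They have bounded conditional second moments, and their conditional means are $O(\rho)$. Apply Freedman's inequality to each sequence, separately for odd and even $b$. With probability at least $1-8\exp(-2D)$,
$$\Big|B^{-1}\sum_b(\bar Q_b-\theta_b)\Big|+B^{-1}\sum_bV_b\le C\big(\rho+\sqrt{D/B}+\ell^2D/B\big)\le C\rho .$$

Each index lies in at most two windows, so $B^{-1}\sum_bo_b\le2m/n$. By (12), the outlier terms in (16) contribute at most $C\rho$.

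For the jumps, $\sum_b\nu_b^r\le4\mathcal J_r$ and $\min(\ell^2,\ell\sqrt B\,\nu_b)\le\ell^{2-r}B^{r/2}\nu_b^r$. They contribute at most $C\mathcal J_r(\ell^2/B)^{1-r/2}$.

Together with (9) and (13), these estimates bound $|\hat\theta(y)-v^\top\Gamma v|$ by the right side of (7). A union bound over the $p^2$ series has failure probability at most $8p^2\exp(-2D)=8\delta^2\le\delta$. Polarization completes the proof. ∎

### Appendix 2. Proof of Theorem 4.2

We construct noise with variance $1$ and $L^q$ norm at most $c_q=4+\|N(0,1)\|_q$. Dividing all data by $c_q$ then gives A1–A3 with $\eta=c_q^{-2}$, and changes only the constant in the conclusion.

**Step 1: reduction to one asset.** For $j=0,1$, let $P_j$ be a mixture of admissible one-asset data laws with constant spot variance $\theta_j$. Suppose that some law $P_*$ satisfies
$$\mathrm{TV}(P_1,P_*)\le\tfrac14,\qquad \mathrm{KL}(P_*\|P_0)\le D/4. \tag{18}$$
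We claim that every estimator has error at least $|\theta_1-\theta_0|/2$ with probability greater than $\delta$ in some admissible $p$-asset model.

Suppose not. The corresponding guarantee then holds for mixtures as well. Let $\mathbb P_0=P_0^{\otimes p}$, and obtain $\mathbb P_a$ and $\mathbb P_a^*$ by replacing its $a$th factor with $P_1$ and $P_*$ respectively. Let $E_a$, $0\le a\le p$, be the event that the estimator is at distance less than $|\theta_1-\theta_0|/2$ from the target under $\mathbb P_a$.

These events are disjoint, and $\mathbb P_a(E_a)\ge1-\delta$. So some $a\ge1$ has $\mathbb P_0(E_a)\le\delta/p$, while $\mathbb P_a^*(E_a)\ge5/8$. By data processing and $D\ge3\log2$,
$$\mathrm{KL}(P_*\|P_0)=\mathrm{KL}(\mathbb P_a^*\|\mathbb P_0)\ge\tfrac58D-\log2>D/4 .$$
This contradicts (18).

**Step 2: the sampling term.** This is the Gaussian calculation behind Gloter and Jacod (2001). Take standard normal noise, no outliers, $\theta_0=1/2$, $\theta_1=1/2+u$ and $P_*=P_1$. The matrix $(\min(i,j)/n)_{i,j\le n}$ has eigenvalues
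$$\omega_j=\Big\{4n\sin^2\frac{(2j-1)\pi}{4n+2}\Big\}^{-1}\le 3n/j^2 .$$
Consequently
$$\mathrm{KL}(P_1\|P_0)\le\frac14\sum_j\Big(\frac{u\,\omega_j}{1+\omega_j/2}\Big)^2\le Cu^2\sqrt n .$$
Thus (18) holds with $u=c\min(1,\sqrt D\,n^{-1/4})$.

**Step 3: a family of noise laws.** As in lower bounds for robust mean estimation, we place the mean of a variable in a rare tail event. Let $\Theta,\Theta'$ be uniform on $(0,1)$ and let $\mathsf r,\mathsf r'$ be symmetric signs, all independent. For $u\ge1$ and $x\in\mathbb R$, put
$$t=u^{q-1}x,\qquad \varphi(t)=2t+t|t|,\qquad g_u(y)=\frac u2(1+u^qy)^{-1/2}.$$
If $|\varphi(t)|\le u^q$, define
$$\zeta_u(x)=g_u(\Theta)\,\mathsf s+\mathsf r'1_{\{\Theta'\le x^2\}},\qquad \mathsf s=\begin{cases}\operatorname{sign}(x),&\Theta\le u^{-q}|\varphi(t)|,\\ \mathsf r,&\text{otherwise.}\end{cases}$$
If $|\varphi(t)|>u^q$, define $\zeta_u(x)=x+\zeta_u(0)$.

Direct integration gives $\mathbb Eg_u(\Theta)^q\le2^{-q}$ and, in the first case,
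$$\int_0^{u^{-q}|\varphi(t)|}g_u(y)\,dy=u^{1-q}|t|=|x| .$$
In particular $|x|\le1/2$ in that case. Therefore, in both cases,
$$\mathbb E\zeta_u(x)=x,\qquad \operatorname{Var}\zeta_u(x)=v_u:=\mathbb Eg_u(\Theta)^2\le\tfrac14,\qquad \|\zeta_u(x)-x\|_q\le2 .$$

Now use the same auxiliary variables for $x$ and $x'$, and put $t'=u^{q-1}x'$. Suppose both fall under the first case. The signs $\mathsf s$ then differ with probability at most $u^{-q}|\varphi(t)-\varphi(t')|$. The indicators differ with probability $|x^2-x'^2|\le u^{-q}|t^2-t'^2|$. If either falls under the second case, then $u^{-2q}\{\varphi(t)^2+\varphi(t')^2\}>1$. Hence, always,
$$\mathbb P\{\zeta_u(x)\ne\zeta_u(x')\}\le3u^{-q}(1+|t|+|t'|)\,|t-t'|+u^{-2q}\{\varphi(t)^2+\varphi(t')^2\}. \tag{19}$$

**Step 4: the contamination term.** Assume $m\ge1$. In this step we redefine
$$s=\{c_1\min(1,\kappa)\}^{1/(2q+1)},\qquad B=\Big\lfloor\frac D{32s^{2q+2}}\Big\rfloor,\qquad \tau=(\sqrt B/s)^{1/(q-1)},\qquad T=\tau/s .$$
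The constant $c_1=c_1(q)$ is small, and in particular $s\le1/6$. Then $B\ge D/(64s^{2q+2})\ge s^{-2q}$, which gives $\tau^{-q}\le s^q$. Also
$$T^{1-q}=s^q/\sqrt B\le8c_1(m/n)^{1-1/q}. \tag{20}$$

Take independent copies $\zeta_{\tau,i}(\cdot)$ and $\zeta_{T,i}(\cdot)$ of the families in Step 3, and independent $e_i\sim N(0,1-v_\tau-v_T)$. Set
$$\mathcal N_i(x,x')=x-\zeta_{\tau,i}(x)+x'-\zeta_{T,i}(x')+e_i .$$
For any deterministic arguments, these variables are independent and centred, with variance $1$ and $L^q$ norm at most $c_q$.

Let $W$ be a scalar Brownian motion and let $\Pi W$ be its linear interpolation on the grid $\{j/B\}$. The process $\xi=W-\Pi W$ consists of independent Brownian bridges. It is independent of $\Pi W$, and $\operatorname{Var}\xi_t\le1/(4B)$. Let $\xi'$ be an independent copy of $\xi$. All these processes are independent of the variables defining $\mathcal N_i$.

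Choose $\phi\in(0,\pi/2)$ with $\sin\phi=s^q$, and put
$$\sigma=\cos\phi-s\sin\phi,\qquad \lambda=\sin\phi-s(1-\cos\phi).$$
Since $0\le1-\cos\phi\le s^{2q}$,
$$0\le\lambda\le s^q,\qquad s^{q+1}\le1-\sigma^2\le4s^{q+1}. \tag{21}$$
Rotate the two bridge processes:
$$\tilde\xi=\xi\cos\phi+\xi'\sin\phi,\qquad \tilde\xi'=-\xi\sin\phi+\xi'\cos\phi .$$
The triple $(\Pi W,\tilde\xi,\tilde\xi')$ has the same law as $(\Pi W,\xi,\xi')$. With $\tilde X=\sigma\Pi W+\tilde\xi$, we have the identity
$$\sigma W+(s+\lambda)\xi'=\tilde X+s\tilde\xi'. \tag{22}$$

Evaluating all processes at time $i/n$, define
$$Y_i^{(0)}=W+\mathcal N_i(s\xi',0),\qquad Y_i^{(1)}=\sigma W+\mathcal N_i(s\xi',\lambda\xi'),\qquad Y_i^*=\tilde X+\mathcal N_i(s\tilde\xi',0).$$
Conditionally on $\xi'$, the first two sequences are admissible uncorrupted samples, with $\theta_0=1$ and $\theta_1=\sigma^2$.

Let $P_0$ and $P_*$ be the laws of $Y^{(0)}$ and $Y^*$. They are the images of $N(0,I_B)$ and $N(0,\sigma^2I_B)$ under one Markov kernel, the Gaussian vector being the standardised increments on the grid $\{j/B\}$. By (21),
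$$\mathrm{KL}(P_*\|P_0)\le\frac B2(\sigma^2-1-\log\sigma^2)\le\frac B2(1-\sigma^2)^2\le8Bs^{2q+2}\le D/4 .$$

By (22), $Y_i^{(1)}=Y_i^*$ whenever
$$\zeta_{\tau,i}(s\xi')=\zeta_{\tau,i}(s\tilde\xi')\quad\text{and}\quad\zeta_{T,i}(\lambda\xi')=\zeta_{T,i}(0).$$
Apply (19) to each pair, conditionally on the processes.

- For the first pair, $t=\sqrt B\,\xi'$ and $t'=\sqrt B\,\tilde\xi'$ are centred Gaussian with variance at most $1/4$, and $t-t'$ has standard deviation at most $s^q$.
- For the second pair, $t=\lambda s^{-q}\sqrt B\,\xi'$ is centred Gaussian with variance at most $1/4$, and $t'=0$.

Taking expectations and using $\tau^{-q}\le s^q$ and (20), we obtain
$$\mathbb P\big(Y_i^{(1)}\ne Y_i^*\big)\le C\big(s^q\tau^{-q}+\tau^{-2q}+T^{-q}\big)\le CT^{-q}\le C(8c_1)^{q/(q-1)}\,m/n .$$
Choose $c_1$ so that this is at most $m/(4n)$.

The adversary replaces $Y^{(1)}$ by $Y^*$ if they differ in at most $m$ positions, and otherwise changes nothing. Let $P_1$ be the resulting law. It is a mixture of admissible laws with $\theta_1=\sigma^2$, and Markov's inequality gives $\mathrm{TV}(P_1,P_*)\le1/4$. Hence (18) holds, with
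$$|\theta_1-\theta_0|\ge s^{q+1}\ge c\min\big\{1,\kappa^{\frac{q+1}{2q+1}}\big\}.$$

The larger of the separations in Steps 2 and 4 is at least $c\min(1,\rho_n)$. Step 1 now proves the theorem. ∎
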